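# State optimality conditions detect the spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state optimality conditions of non-commutative polynomial optimization give a hierarchy of semidefinite programs (SDPs) that bound ground state averages of infinite spin systems from both sides. We determine, for all translation-invariant finite-range spin chains, when these bounds converge uniformly. Impose the conditions on an interval and on $r$ further sites at each end. Let $W(r)$ be the supremum of the difference between the two bounds, over intervals of all lengths and observables of norm one on them. We prove that either $W(r)$ never falls below a universal constant, or it decays exponentially. The second alternative holds if and only if the chain has a unique gapped ground state. The main step derives a spectral gap from the insensitivity of exact ground states to boundary conditions, without assuming frustration-freeness or a rate of decay. In any dimension, provided that the ground state is short-range entangled, we show that convergence on cubes likewise forces a gap and exponential convergence.

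## 1. Introduction

A ground state is a state whose energy cannot be lowered. Araújo, Klep, Garner, Vértesi and Navascués [1], and independently Fawzi, Fawzi and Scalet [2], turned this fact into semidefinite constraints, called *state optimality conditions* in [1]. Imposed on a finite region of an infinite lattice, they yield certified upper and lower bounds on any local observable. As the region grows, the bounds converge to the range of true ground state values.

The usefulness of the method depends on how large the region must be. Convergence guarantees for gapped chains were listed as an open problem in [2]. One can ask for more: which Hamiltonians, exactly, are solved quickly by the hierarchy?

It is not evident that the answer should involve the spectrum. The feasible sets of the SDPs do not change when the Hamiltonian is rescaled, so they contain no energy scale. We will see that their points are marginals of *exact* ground states under arbitrary boundary conditions. Nevertheless, for translation-invariant finite-range Hamiltonians we prove the following.

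* On a chain, the hierarchy converges uniformly in the length of the observable if and only if there is a unique gapped ground state. A small constant error at one buffer size already implies the gap and exponential convergence (Theorem 3.1).
* In any dimension, suppose that the ground state is short-range entangled. If the conditions on every large cube determine the state on its central half up to a small constant, then the system is gapped and the error is exponentially small (Theorem 3.3).
* For a translation-invariant product ground state in dimension $D$, the SDP bound on the density of excitations either decays exponentially in the size $L$ of the region, or exceeds a constant times $L^{-D}$ for infinitely many $L$ (Corollary 7.2).

The model for these statements is classical. For Gibbs measures, the mixing conditions of Dobrushin and Shlosman [3] are equivalent to a uniform gap of the Glauber dynamics [4]. For frustration-free quantum systems, gaps can be deduced from the relative position of local ground spaces [5, 6], or certified by SDPs [7]. Those arguments rely on the ground state minimizing each interaction term. For general Hamiltonians, the hierarchy of [8] certifies *upper* bounds on the gap. Decay of correlations cannot supply lower bounds, since matrix product states are also ground states of gapless Hamiltonians [9].

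The opposite direction, from a gap to insensitivity, has been studied much more. It is known for weakly interacting spins [10, 11] and for classes of invertible frustration-free systems [12, 13]. A related relaxation converges exponentially in energy for weakly interacting chains [14]. The recent preprint [15] concerns the local determination of low-energy states in chains. We have not been able to compare its statements with ours, and we claim no priority for this direction, which we prove in order to complete the equivalence. Our main contribution is the passage from insensitivity to a gap.

**Guide to the paper.** Section 2 recalls the hierarchy, and Section 3 states the theorems. Section 4 relates the SDPs to boundary conditions. Section 5 constructs local tests for the ground state. The gap is derived in Section 6. Section 7 applies the result to chains and to product ground states.

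## 2. Background on ground state relaxations

### 2.1 Spin systems

Each site of $\mathbb Z^D$ carries the space $\mathbb C^q$. We write $\mathcal H_X$ and $\mathcal A_X$ for the Hilbert space and the observable algebra of a region $X$. Distances are measured in the maximum norm. The $r$-neighborhood of $X$ is $X^{+r}$, the cube of radius $L$ around $x$ is $B_L(x)$, and $B_L=B_L(0)$.

The Hamiltonian is $H=\sum_x h_x$, where $h_x$ is the translate of a fixed Hermitian operator $h$ on $\{0,1\}^D$. Every translation-invariant finite-range interaction takes this form after grouping sites.

A state $\omega$ of the infinite lattice is a *ground state* if $\omega(a^*[H,a])\ge0$ for all local $a$. The ground states form a nonempty weak-$*$ compact convex set whose extreme points are pure [16]. In the GNS representation of a ground state, the dynamics is generated by an operator $H_\omega\ge0$ that annihilates the cyclic vector $\Omega$. We call $\omega$ *gapped* if $H_\omega\ge\gamma(1-|\Omega\rangle\langle\Omega|)$ for some $\gamma>0$.

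### 2.2 The hierarchy

For finite $\Lambda$, let $H_\Lambda\in\mathcal A_{\Lambda^{+1}}$ be the sum of the terms whose support meets $\Lambda$.

**Definition 2.1** ([1, 2]). The set $\mathcal S(\Lambda)$ consists of the states $\sigma$ on $\mathcal A_{\Lambda^{+1}}$ such that
$$\sigma([H_\Lambda,a])=0,\qquad \sigma\big(a^*H_\Lambda a-\tfrac12\{H_\Lambda,a^*a\}\big)\ge0\qquad\forall a\in\mathcal A_\Lambda. \tag{2.1}$$

Together, these conditions say that $\sigma(a^*[H,a])\ge0$ for all $a\in\mathcal A_\Lambda$. A state of a larger system is said to be in $\mathcal S(\Lambda)$ if its marginal is. Thus $\mathcal S(\Lambda)$ contains all ground states and decreases as $\Lambda$ grows. Define
$$\Delta(X,r)=\max_{\sigma,\sigma'\in\mathcal S(X^{+r})}\big\|(\sigma-\sigma')|_X\big\|\in[0,2].$$
This is the largest difference between the SDP upper and lower bounds for a Hermitian observable of norm one on $X$. For $D=1$, put
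$$W(r)=\sup_{I\text{ a finite interval}}\Delta(I,r).$$

### 2.3 The Bures distance

Given a reference state $\omega$, let $d_X(\sigma)$ be the least distance between purifications of $\sigma|_X$ and $\omega|_X$. We identify unit vectors with the states they define. The Bures distance is a metric, is invariant under isometries and decreases under partial traces. Moreover,
$$d_X(\sigma)^2\le\|(\sigma-\omega)|_X\|\le2d_X(\sigma),\qquad \sigma(T)^{1/2}\le\omega(T)^{1/2}+d_X(\sigma) \tag{2.2}$$
for $T\in\mathcal A_X$ with $0\le T\le1$.

We use Uhlmann's theorem [17] in the following form. For a unit vector $\xi$ of any system containing $X$, there is, after adding an ancilla, a unit vector $\zeta$ with marginal $\omega|_X$ and
$$\langle\zeta|\xi\rangle=1-\tfrac12d_X(\xi)^2. \tag{2.3}$$

## 3. Main results

For each dimension $D$, a number $\delta_D\in(0,1)$ is defined in (6.1). It is very small, but it depends neither on $q$ nor on $h$.

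**Theorem 3.1.** For $D=1$, the following are equivalent.

(a) $W(r)<\delta_1$ for some $r$.

(b) $W(r)\le Ce^{-cr}$ for some $C,c>0$ and all $r$.

(c) $H$ has exactly one ground state, and this state is gapped.

In higher dimensions we need an assumption on the entanglement of the ground state. The assumption makes no reference to $H$.

**Definition 3.2.** A pure translation-invariant state $\omega$ is *locally verifiable* if it has the following two properties as $L\to\infty$.

(V1) With $Z_L=\mathbb Z^D\setminus B_{2L}$, we have $\big\|\omega|_{B_L\cup Z_L}-\omega|_{B_L}\otimes\omega|_{Z_L}\big\|\to0$.

(V2) For each fixed integer $K\ge1$, uniformly over all states $\sigma$,
$$d_{B_{KL}}(\sigma)^2\le2\sum_{x\in L\mathbb Z^D\cap B_{KL}}d_{B_L(x)}(\sigma)^2+o(1).$$

These properties are in the spirit of the entanglement bootstrap axioms [18]. Short-range entangled states have them (Proposition 5.2). On a chain they follow from condition (a) of Theorem 3.1.

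**Theorem 3.3.** Let $D\ge1$, and let $H$ have a locally verifiable ground state $\omega$. Suppose that
$$\limsup_{L\to\infty}\Delta(B_L,L)<\delta_D. \tag{3.1}$$
Then $\omega$ is the only ground state, it is gapped, and $\Delta(B_L,L)\le Ce^{-cL}$ for some $C,c>0$.

**Remark 3.4.** Translation invariance cannot be dropped. Independent qubits in fields of strength $1/(1+|x|)$ have $\Delta=0$ and no gap.

**Remark 3.5.** Definition 2.1 does not impose translation invariance on $\sigma$. Imposing it, as in the numerical work of [1], shrinks the feasible set. Our exponential upper bounds therefore apply to that variant as well. We make no converse claim for it.

## 4. State optimality and boundary conditions

### 4.1 Completions

**Definition 4.1.** A *completion on $\Lambda$* is an operator $G=H_\Lambda+R$ on $\mathcal H_{\Lambda^{+1}}\otimes\mathcal E$. Here $\mathcal E$ is any finite-dimensional space, and $R$ is any Hermitian operator commuting with $\mathcal A_\Lambda$.

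We write $\bar G=G-\lambda_{\min}(G)$. A vector *has energies in $J$* if it lies in the spectral subspace of $\bar G$ associated with $J\subset\mathbb R$. There is no restriction on the norm or the locality of $R$. A completion on $\Lambda$ is also a completion on each subset of $\Lambda$.

The following observation is standard; compare [19, 20].

**Lemma 4.2.** If no quantum channel acting on $\Lambda$ lowers $\sigma(H_\Lambda)$, then $\sigma\in\mathcal S(\Lambda)$. Consequently, if $G_i$ are completions on $\Lambda$ and $\varphi_i$ are unit vectors with $\langle\varphi_i|\bar G_i|\varphi_i\rangle\to0$, then every limit point of their marginals on $\Lambda^{+1}$ belongs to $\mathcal S(\Lambda)$.

*Proof.* Differentiate the energy at time zero along unitary groups on $\Lambda$, and along the Lindblad semigroup with jump operator $a$. This gives the two conditions (2.1).

A channel on $\Lambda$ leaves the average of $R$ unchanged. It can therefore lower the average of $H_\Lambda$ in $\varphi_i$ by at most $\langle\varphi_i|\bar G_i|\varphi_i\rangle$. The second claim follows by taking limits. ∎

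In particular, ground states of completions are feasible points of the SDP. The converse holds at the cost of one layer of sites.

**Proposition 4.3.** Every $\sigma\in\mathcal S(\Lambda^{+1})$ agrees on $\Lambda^{+1}$ with a ground state vector of some completion on $\Lambda$.

*Proof.* The GNS space of $\sigma|_{\Lambda^{+1}}$ has the form $\mathcal H_{\Lambda^{+1}}\otimes\mathcal E$. Let $\Psi$ be its cyclic vector.

The form $\beta(a,b)=\sigma(a^*[H,b])$ on $\mathcal A_{\Lambda^{+1}}$ is positive semidefinite, hence Hermitian. By the Cauchy–Schwarz inequality for $\sigma$, it vanishes when $a\Psi=0$. So there is an operator $G\ge0$ with $\langle a\Psi|G|b\Psi\rangle=\beta(a,b)$, and $G\Psi=0$.

For $c\in\mathcal A_\Lambda$,
$$\langle a\Psi|[G,c]|b\Psi\rangle=\beta(a,cb)-\beta(c^*a,b)=\sigma(a^*[H_\Lambda,c]\,b).$$
Hence $G-H_\Lambda$ commutes with $\mathcal A_\Lambda$. ∎

**Lemma 4.4.** If $\limsup_L\Delta(B_L,L)<2$, then $H$ has only one ground state. This state is pure and translation invariant, and $\ker H_\omega=\mathbb C\Omega$.

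*Proof.* Any two ground states are at distance less than $2$. All pure ground states are therefore vector states of one irreducible representation. Their GNS Hamiltonians differ by constants, and each has spectral minimum zero, so they coincide. Two orthogonal unit vectors in the kernel would give ground states at distance $2$. Thus the kernel is one-dimensional and there is a single extreme ground state. ∎

### 4.2 Energy filters

We use the filtering technique of Hastings and Koma [21]. Let $X$ be a cube, or an interval when $D=1$. Put $Y=X^{+\ell}$ with $\ell\ge1$, and let $H'$ be the sum of the terms supported inside $Y$. The Lieb–Robinson bound, in the version whose prefactor is the size of the boundary [22], gives
$$\big\|e^{itG}Oe^{-itG}-e^{itH'}Oe^{-itH'}\big\|\le C(\operatorname{diam}Y)^{2D-2}e^{v|t|-\ell}\|O\| \tag{4.1}$$
for $O\in\mathcal A_X$. Here $G$ is $H_\omega$ or any completion on $Y$, and $C,v$ depend only on $D$ and $h$. Indeed, $R$ commutes with $e^{itH'}Oe^{-itH'}$, so only the terms crossing the boundary of $Y$ enter Duhamel's formula.

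For $g(\nu)=\int f(t)e^{it\nu}dt$ with $f\in L^1(\mathbb R)$, define
$$O_G[g]=\int f(t)\,e^{itG}Oe^{-itG}dt .$$
This multiplies each matrix element of $O$ by $g(\nu)$, where $\nu$ is the final energy minus the initial energy. By (4.1), both $O_G[g]$ and $O_{H_\omega}[g]$ lie within $\kappa\|O\|$ of $O_{H'}[g]\in\mathcal A_Y$, where
$$\kappa=C(\operatorname{diam}Y)^{2D-2}e^{-\ell/2}\|f\|_1+2\int_{|t|>\ell/2v}|f(t)|\,dt. \tag{4.2}$$

**Lemma 4.5.** Let $\omega$ be a ground state, $G$ a completion on $Y$, and $O\in\mathcal A_X$ Hermitian with $\|O\|\le1$. Let $g$ be real and let $\varphi$ be a unit vector. Every $\xi\ne0$ with $d_Y(\xi/\|\xi\|)\le1$ satisfies
$$\|\xi\|\le2\|g(-H_\omega)O\Omega\|+4\kappa+2\|\xi-O_G[g]\varphi\|.$$

*Proof.* By (2.3), there is a unit vector $\zeta$ with marginal $\omega|_Y$ such that
$$\tfrac12\|\xi\|\le\langle\zeta|\xi\rangle\le\|O_G[g]^*\zeta\|+\|\xi-O_G[g]\varphi\|.$$
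The vectors $O_{H'}[g]^*\zeta$ and $O_{H'}[g]^*\Omega$ have the same norm. Hence $\|O_G[g]^*\zeta\|\le\|O_{H_\omega}[g]^*\Omega\|+2\kappa$. Finally, $O_{H_\omega}[g]^*\Omega=g(-H_\omega)O\Omega$. ∎

**Lemma 4.6.** Let $\omega$ have gap $\gamma$, and let $0<E\le\gamma$. Let $G$ be a completion on $Y$ such that $d_Y\le1$ for every unit vector with energies in $[0,E]$. Then every ground state vector $\Psi$ of $G$ satisfies
$$\|(\Psi-\omega)|_X\|\le C(\operatorname{diam}Y)^{2D-2}e^{-c\ell},$$
where $C,c>0$ depend only on $D$, $h$ and $E$.

*Proof.* It suffices to bound $\langle\Psi|O|\Psi\rangle$ for Hermitian $O\in\mathcal A_X$ with $\|O\|\le1$ and $\omega(O)=0$. Take $g(\nu)=e^{-\ell\nu^2/2}$. Then $f$ is a Gaussian of variance $\ell$, so $\kappa$ obeys a bound of the required form. The gap gives $\|g(-H_\omega)O\Omega\|\le e^{-\ell\gamma^2/2}$.

Let $\xi$ be the component of $O_G[g]\Psi=g(\bar G)O\Psi$ with energies in $[0,E]$. The remaining component has norm at most $e^{-\ell E^2/2}$. Since $\langle\Psi|O|\Psi\rangle=\langle\Psi|\xi\rangle$, the claim follows from Lemma 4.5. ∎

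## 5. Locally verifiable states

### 5.1 Local tests

Property (V1) says that a cube is approximately purified by the shell around it. This yields a measurement that recognizes $\omega$. The construction is the usual decoupling argument of approximate error correction; see, for example, [23].

Let $\psi$ purify $\omega|_{B_L}$ in $\mathcal H_{B_L}\otimes\mathcal F_1$. By (V1) and Uhlmann's theorem, there is an isometry
$$V:\mathcal H_{B_{2L}\setminus B_L}\to\mathcal F_1\otimes\mathcal F_2$$
such that $V\Omega$ is within $o(1)$ of a vector of the form $\psi\otimes\psi'$. Define
$$n_L=V^*\big(1-|\psi\rangle\langle\psi|\big)V\in\mathcal A_{B_{2L}}, \tag{5.1}$$
and let $n_{L,x}$ be its translate by $x$.

**Lemma 5.1.** We have $0\le n_L\le1$ and $\omega(n_L)\to0$. Every state $\sigma$ satisfies $d_{B_L}(\sigma)^2\le2\sigma(n_L)$.

*Proof.* The first two claims hold by construction. For the third we may assume $\sigma(n_L)<1$. Let $\varphi$ purify $\sigma$. Project $V\varphi$ with $|\psi\rangle\langle\psi|$ and normalize. The result has marginal $\omega|_{B_L}$ and overlap $\sqrt{1-\sigma(n_L)}$ with $V\varphi$. Now use $2-2\sqrt{1-t}\le2t$. ∎

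### 5.2 Two classes of examples

Call $\omega$ *short-range entangled* if $\omega=\omega_0\circ\alpha$, where $\omega_0$ is a pure product state. Here $\alpha$ is the unit-time evolution under a bounded, possibly time-dependent interaction that decays faster than every power of the distance.

**Proposition 5.2.** Translation-invariant short-range entangled states are locally verifiable.

*Proof.* Evolutions of this kind, and their inverses, map any $O\in\mathcal A_X$ to within $C_p|X|r^{-p}\|O\|$ of $\mathcal A_{X^{+r}}$, for every $p$ [24].

Delete from the interaction all terms that cross the boundary of $B_{\lfloor3L/2\rfloor}$, and call the resulting evolution $\alpha'$. Apply Duhamel's formula, using the estimate above on the deleted terms. This shows that $\alpha-\alpha'$ has norm $o(1)$ on $\mathcal A_{B_L\cup Z_L}$. Since $\omega_0\circ\alpha'$ is a product across the cut, (V1) follows.

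For (V2), let $P_x$ project onto the vector defining $\omega_0$ on $B_{\lceil L/2\rceil}(x)$. Let $P$ be the product of these commuting projectors over $x\in L\mathbb Z^D\cap B_{KL}$. The projector $\alpha^{-1}(1-P_x)$ has zero average in $\omega$, and it is within $o(1)$ of a positive contraction on $B_L(x)$. By (2.2),
$$\sigma\big(\alpha^{-1}(1-P)\big)\le\sum_x\sigma\big(\alpha^{-1}(1-P_x)\big)\le\sum_xd_{B_L(x)}(\sigma)^2+o(1).$$
If the left side equals one, (V2) is trivial. Otherwise, condition $\sigma$ on $\alpha^{-1}(P)$. The squared Bures distance between $\sigma$ and the conditioned state is at most twice the left side.

The map $\alpha$ sends the unit ball of $\mathcal A_{B_{KL}}$ to within $o(1)$ of the algebra of the region on which $P$ acts. So the conditioned state agrees with $\omega$ on $B_{KL}$ up to $o(1)$. The triangle inequality gives (V2). ∎

A pure state of a chain is *split* if it is quasi-equivalent to the product of its restrictions to the two half-chains. Its GNS space then factorizes at every cut. Moreover, the state and this product converge to each other in norm on the complement of a growing interval around the cut [16, 25].

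**Proposition 5.3.** Pure translation-invariant split states of a chain are locally verifiable.

*Proof.* Let $S$ be an interval of length $\ell$. Uhlmann's theorem gives an isometry $V_S:\mathcal H_S\to\mathcal F_S^-\otimes\mathcal F_S^+$ such that $V_S\Omega$ is within $o(1)$ of a product vector as $\ell\to\infty$. The left factor consists of $\mathcal F_S^-$ and the sites to the left of $S$. The right factor consists of everything else.

Let $S'$ be a second such interval, to the right of $S$. The vector $V_SV_{S'}\Omega$ is nearly a product across each of the two cuts. Hence it is nearly fixed by a rank-one projector on the leftmost factor, and by another on the rightmost factor. These projectors commute, so
$$\|V_SV_{S'}\Omega-\psi_-\otimes\psi\otimes\psi_+\|=o(1) \tag{5.2}$$
for suitable unit vectors. The middle factor, which we call the *cell*, consists of $\mathcal F_S^+$, $\mathcal F_{S'}^-$ and the sites between $S$ and $S'$. The error is uniform in the positions of $S$ and $S'$.

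Taking for $S,S'$ the two components of $B_{2L}\setminus B_L$ proves (V1).

For (V2), place intervals $S_k$ of length $\lfloor L/4\rfloor$ around the points $(k+\frac12)L$, for $-K-1\le k\le K$. Let $V$ be the product of their isometries. For $|k|\le K$, let $\psi_k$ be the vector given by (5.2) on the cell between $S_{k-1}$ and $S_k$.

The operator $T_k=V^*(1-|\psi_k\rangle\langle\psi_k|)V$ acts on $B_L(kL)$, and $\omega(T_k)=o(1)$. By (2.2),
$$\sigma(T_k)\le d_{B_L(kL)}(\sigma)^2+o(1).$$
On the union of the cells, the squared Bures distance between $V\sigma V^*$ and $\bigotimes_k\psi_k$ is at most $2\sum_k\sigma(T_k)$. For $\omega$ in place of $\sigma$, it is $o(1)$. The union of the cells contains the whole image of $B_{KL}$ under $V$, so (V2) follows. ∎

## 6. From convergence to a spectral gap

This section proves Theorem 3.3, whose hypotheses are assumed throughout. The argument has two stages.

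* In Section 6.1 we show that creating a detectable excitation in a cube of radius $L$ costs energy at least of order $L^{-1/2}$, along a geometric sequence of scales and for all completions.
* This energy is large enough that filters resolving it remain localized in the cube. In Section 6.2 we use such filters to reach larger scales with a summable loss of energy.

Fix the constants
$$A=576\cdot12^D,\quad K=A^2,\quad m=(16K+1)^D,\quad\epsilon=(108m)^{-2},\quad\theta=9m\epsilon,\quad\delta_D=\frac{\epsilon}{32}. \tag{6.1}$$
They satisfy $72\theta^2=\epsilon/2$ and $\theta\le1/72$.

For a scale $L$, write $L'=KL$ and $\mathcal X=L\mathbb Z^D\cap B_{8L'}$, so that $|\mathcal X|=m$. We choose $L_0$ such that the next two statements hold for all $L\ge L_0$.

First, by (3.1) and $\omega(n_L)\to0$,
$$\sigma(n_L)\le\epsilon/16\qquad\forall\sigma\in\mathcal S(B_{4L}). \tag{6.2}$$
Second, by (V2), Lemma 5.1 and (2.2), every state $\sigma$ satisfies
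$$\max\big\{d_{B_{8L'}}(\sigma)^2,\ \sigma(n_{L'}),\ \sigma(n_{4L'})\big\}\le\epsilon+4\sum_{x\in\mathcal X}\sigma(n_{L,x}). \tag{6.3}$$
Note also that $B_{9L}(x)\subset B_{9L'}$ for $x\in\mathcal X$.

### 6.1 The cost of a local excitation

**Definition 6.1.** Property $\mathsf P(L,s)$ holds if every completion $G$ on $B_{9L}$ satisfies the operator inequality
$$n_L\le\epsilon+\bar G/s .$$

**Lemma 6.2.** $\mathsf P(L_0,s_0)$ holds for some $s_0>0$.

*Proof.* Otherwise there are completions $G_i$ and unit vectors $\varphi_i$ with $\langle\varphi_i|n_{L_0}|\varphi_i\rangle>\epsilon$ and $\langle\varphi_i|\bar G_i|\varphi_i\rangle\to0$. By Lemma 4.2, a limit point of their marginals contradicts (6.2). ∎

The next lemma shows that excitations in different places have additive costs. What matters is that the coefficient of $\bar G$ does not depend on $m$.

**Lemma 6.3.** If $\mathsf P(L,s)$ holds, then every completion $G$ on $B_{9L'}$ satisfies
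$$\sum_{x\in\mathcal X}n_{L,x}\le2m\epsilon+2\cdot12^D\,\bar G/s .$$

*Proof.* Divide $\mathcal X$ into $12^D$ residue classes modulo $12L$, and fix one class $\mathcal C$. Let $\Psi$ be a ground state vector of
$$G'=G-\frac s2\sum_{x\in\mathcal C}n_{L,x}.$$
For $x\in\mathcal C$, all the other tests in this sum act outside $B_{9L}(x)$. Therefore $G_x=G'+\frac s2n_{L,x}$ is a completion on $B_{9L}(x)$. Since $G_x\ge G'$,
$$\langle\Psi|\bar G_x|\Psi\rangle\le\tfrac s2\langle\Psi|n_{L,x}|\Psi\rangle.$$
The translate of $\mathsf P(L,s)$ now gives $\langle\Psi|n_{L,x}|\Psi\rangle\le2\epsilon$. It follows that
$$\lambda_{\min}(G')=\langle\Psi|G'|\Psi\rangle\ge\lambda_{\min}(G)-s|\mathcal C|\epsilon .$$
This says that $\sum_{x\in\mathcal C}n_{L,x}\le2|\mathcal C|\epsilon+2\bar G/s$. Sum over the classes. ∎

Passing to the larger scale has multiplied the error $\epsilon$ by the number of small cubes. We now restore the error at a fixed price in energy. To do so, we cool a given vector until it satisfies the state optimality conditions exactly. We then apply the available inequality to the *difference* between the original and the cooled vector.

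**Lemma 6.4.** For $L\ge L_0$, property $\mathsf P(L,s)$ implies $\mathsf P(KL,s/A)$.

*Proof.* Let $G$ be a completion on $B_{9L'}$, and put $s'=s/(8\cdot12^D)$. Lemma 6.3 and (6.3) give
$$n_{L'}\le\theta+\bar G/s',\qquad n_{4L'}\le\theta+\bar G/s'. \tag{6.4}$$
These inequalities remain true after tensoring with the identity on an ancilla.

Let $\varphi$ be a unit vector, and set $e=\langle\varphi|\bar G|\varphi\rangle/s'$. We must prove
$$\langle\varphi|n_{L'}|\varphi\rangle\le\epsilon+72e. \tag{6.5}$$
This is trivial for $e\ge1/72$. We may thus assume that $t:=\theta+e\le1/36$.

Let $Y=B_{4L'}$. Among all density matrices that have the same marginal as $\varphi$ outside $Y$, choose one of least energy. Channels on $Y$ preserve this marginal, so the minimizer belongs to $\mathcal S(Y)$ by Lemma 4.2. It has a purification $\chi=J\varphi$, where $J:\mathcal H_Y\to\mathcal H_Y\otimes\mathcal F$ is an isometry. By minimality and (6.2),
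$$\langle\chi|\bar G|\chi\rangle\le s'e,\qquad\langle\chi|n_{L'}|\chi\rangle\le\epsilon/16. \tag{6.6}$$

Let $V$ and $\psi$ be the objects that define $n_{4L'}$ in (5.1), and let $P=|\psi\rangle\langle\psi|$. By (6.4) and (6.6), both $(1-P)V\varphi$ and $(1-P)V\chi$ have norm at most $\sqrt t$. Write
$$V\varphi=\psi\otimes\tilde\varphi+u,\qquad\|u\|\le\sqrt t.$$
Define $z=(\langle\psi|\otimes1)J\psi\in\mathcal F$, so that $\|z\|\le1$. The maps $J$ and $V$ act on disjoint regions. Hence
$$PV\chi=PJV\varphi=\psi\otimes\tilde\varphi\otimes z+PJu .$$
It follows that the vector $\xi=\varphi\otimes z-\chi$ satisfies
$$\|\xi\|=\big\|u\otimes z-PJu-(1-P)V\chi\big\|\le3\sqrt t\le\tfrac12 .$$
In particular, $\|z\|\ge\frac12$.

Since $\bar G\ge0$, we have $\langle\xi|\bar G|\xi\rangle\le4s'e$. Applying (6.4) to $\xi$ gives
$$\langle\xi|n_{L'}|\xi\rangle\le9t\theta+4e .$$
Finally, $\varphi\otimes z=\chi+\xi$, so
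$$\tfrac14\langle\varphi|n_{L'}|\varphi\rangle\le2\langle\chi|n_{L'}|\chi\rangle+2\langle\xi|n_{L'}|\xi\rangle\le\frac\epsilon8+18\theta^2+(18\theta+8)e .$$
Multiply by four and use $72\theta^2=\epsilon/2$ and $72\theta\le1$. This proves (6.5). ∎

By induction, $\mathsf P(L_j,s_j)$ holds for
$$L_j=K^jL_0,\qquad s_j=A^{-j}s_0=s_0(L_0/L_j)^{1/2}. \tag{6.7}$$

### 6.2 A uniform energy scale

Fix a smooth function $g_0$ with $0\le g_0\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put
$$g_{\nu,\eta}(\lambda)=g_0\big((\lambda-\nu)/\eta\big).$$
Suppose that $\ell$ and $\operatorname{diam}Y$ are of order $L$, and that $\eta\ge cL^{-1/2}$. Then the error (4.2) for $g_{\nu,\eta}$ decays faster than every power of $L$, uniformly in $\nu$. We write this as $\kappa=O(L^{-\infty})$.

**Lemma 6.5.** There are $E_*>0$ and numbers $\eta_j\ge\epsilon s_j$ with $\eta_j\to0$ such that the following holds for all large $j$. Let $G$ be a completion on $B_{9L_j}$. Let $\varphi$ be a unit vector with energies in a subinterval of $[0,E_*]$ of length at most $\eta_j$. Then $d_{B_{L_j}}(\varphi)\le1$.

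*Proof.* For an index $k$ to be chosen, define
$$E_k=\eta_k=\epsilon s_k,\qquad\eta_{j+1}=\eta_j/5,\qquad E_{j+1}=E_j-2\eta_{j+1}\qquad(j\ge k).$$
Then $E_j\ge E_*:=E_k/2$. Also $\eta_j\ge\epsilon s_j$, whatever the value of $k$.

We show by induction that $\langle\varphi|n_{L_j}|\varphi\rangle\le2\epsilon$ for every completion on $B_{9L_j}$ and every unit vector with energies in a subinterval of $[0,E_j]$ of length at most $\eta_j$. The lemma then follows from Lemma 5.1. The case $j=k$ follows from $\mathsf P(L_k,s_k)$.

Let $G$ and $\varphi$ be as in the statement for $j+1$. Put
$$O=n_{L_{j+1}},\qquad g=g_{0,\eta_{j+1}},\qquad\xi=O_G[g]\varphi .$$
The filter equals one on all energy differences that occur in $\varphi$, so $\langle\varphi|O|\varphi\rangle=\langle\varphi|\xi\rangle$. We may assume $\xi\ne0$.

The energies of $\xi$ lie in a subinterval of $[0,E_j]$ of length at most $5\eta_{j+1}=\eta_j$. The induction hypothesis therefore applies to $\xi/\|\xi\|$ at each $x\in\mathcal X$. By (6.3),
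$$d_{B_{8L_{j+1}}}\big(\xi/\|\xi\|\big)^2\le\epsilon+8m\epsilon\le1 .$$
Lemma 4.5, with $X=B_{2L_{j+1}}$ and $Y=B_{4L_{j+1}}$, gives
$$\|\xi\|\le2\,\omega(n_{L_{j+1}})^{1/2}+O(L_{j+1}^{-\infty}).$$
The implied constants do not depend on $k$. For $k$ large, the right side is below $2\epsilon$ for all $j\ge k$. ∎

### 6.3 Proof of Theorem 3.3

Uniqueness follows from Lemma 4.4. In the first two steps below, $j$ is large, $X=B_{\lfloor L_j/2\rfloor}$, $Y=B_{L_j}$ and $\eta=\eta_j/5$.

*Step 1: the gap.* Fix a local Hermitian $O$ with $\|O\|\le1$ and a compact interval $J\subset(0,E_*)$. By Proposition 4.3, some completion $G$ on $B_{9L_j}$ has a ground state vector $\Psi$ that agrees with $\omega$ on this cube.

Let $\nu\in J$ and $g=g_{\nu,\eta}$. For large $j$, the support of $g$ lies in $(0,E_*)$, so $g(-H_\omega)=0$. The vector $\xi=O_G[g]\Psi$ has energies in this support, whose length is at most $4\eta$. Lemmas 6.5 and 4.5 give $\|\xi\|\le4\kappa$. Since $\Psi$ and $\omega$ agree on $Y$,
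$$\|g(H_\omega)O\Omega\|=\|O_{H_\omega}[g]\Omega\|\le\|\xi\|+2\kappa=O(L_j^{-\infty}).$$
We can cover $J$ by $O(L_j^{1/2})$ intervals $[\nu-\eta,\nu+\eta]$. Letting $j\to\infty$ shows that the spectral measure of $O\Omega$ vanishes on $J$.

The vectors $O\Omega$ span a dense subspace, and $\ker H_\omega=\mathbb C\Omega$. Hence $\omega$ has gap at least $E_*$.

*Step 2: all vectors of low energy.* Let $G$ be any completion on $B_{9L_j}$. Let $O\in\mathcal A_X$ be Hermitian, with $\|O\|\le1$ and $\omega(O)=0$. Partition $[0,E_*/2]$ into $O(L_j^{1/2})$ intervals of length at most $\eta$.

Let $\varphi_1,\varphi_2$ be unit vectors with energies in two of these intervals, possibly the same one. Let $\nu$ be the first midpoint minus the second, and put $g=g_{\nu,\eta}$. Then
$$\langle\varphi_1|O|\varphi_2\rangle=\langle\varphi_1|O_G[g]\varphi_2\rangle.$$
The vector $O_G[g]\varphi_2$ has energies in a subinterval of $[0,E_*]$ of length at most $5\eta$. Also $g(-H_\omega)O\Omega=0$ by Step 1. Lemmas 6.5 and 4.5 bound the matrix element by $4\kappa$.

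Summing over pairs of intervals, we find that every unit vector with energies in $[0,E_*/2]$ is within $O(L_j^{-\infty})$ of $\omega$ on $X$. Given a large $\ell$, choose the least $j$ with $\lfloor L_j/2\rfloor\ge\ell$. We obtain
$$d_{B_\ell}(\varphi)\to0\qquad(\ell\to\infty), \tag{6.8}$$
uniformly over completions on $B_{18K\ell}$ and unit vectors with energies in $[0,E_*/2]$.

*Step 3: exponential convergence.* Let $L$ be large and $\sigma\in\mathcal S(B_{2L})$. By Proposition 4.3, $\sigma$ comes from a ground state of a completion $G$ on $B_{2L-1}$.

Put $\ell=\lceil L/(100K)\rceil$. The cube $B_{150K\ell}$ contains $B_{\lfloor3L/2\rfloor}$, and its $18K\ell$-neighborhood lies in $B_{2L-1}$. By the translates of (6.8) and by (V2), we have $d_{B_{\lfloor3L/2\rfloor}}\le1$ for every unit vector with energies in $[0,E_*/2]$.

Lemma 4.6 now gives $\|(\sigma-\omega)|_{B_L}\|\le Ce^{-cL}$. ∎

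## 7. Applications

### 7.1 Spin chains

We need one further external result. Matsui [25] proved, using the area law of Hastings [26], that every gapped ground state of a spin chain with bounded finite-range interactions is split. See also [27] for the area law in infinite volume.

The next lemma compares a low-energy vector with $\Omega$ by exchanging an interval between two copies of the chain. Such exchanges are familiar from Kitaev's treatment of invertible states.

**Lemma 7.1.** Let $D=1$, and let $H$ have a unique ground state $\omega$, with gap $\gamma$. There are $E>0$ and $r_0$ with the following property. For every interval $Y$ and every completion on $Y^{+r_0}$, all unit vectors with energies in $[0,E]$ satisfy $d_Y\le1$.

*Proof.* Suppose not. Then there are intervals $Y_j$, completions $G_j$ on $Y_j^{+j}$, and unit vectors $\varphi_j$ with energies in $[0,1/j]$, such that $d_{Y_j}(\varphi_j)>1$.

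By Lemma 4.2 and uniqueness, $\varphi_j$ converges locally to $\omega$ around each endpoint of $Y_j$. Hence $|Y_j|\to\infty$. Any joint limit around the two endpoints has two pure marginals, and therefore equals $\omega\otimes\omega$. The same is true with $\omega$ in place of $\varphi_j$. Thus, for each fixed $R$,
$$\|(\varphi_j-\omega)|_{N_j(R)}\|\to0, \tag{7.1}$$
where $N_j(R)$ is the union of the $R$-neighborhoods of the two endpoints.

The state $\omega$ is split. Take the intervals $S,S'$ of (5.2) adjacent to $Y_j$, with a fixed length for which the error is at most $0.01$. Let $V=V_SV_{S'}$. On two copies of the system, let $F$ exchange the two copies of the cell, and define the contraction
$$U=(V\otimes V)^*F(V\otimes V).$$
By (5.2), $U(\Omega\otimes\Omega)$ is within $0.04$ of $\Omega\otimes\Omega$. We can write $U=uF_Y$, where $F_Y$ exchanges the two copies of $Y_j$ and $u$ acts on the two copies of $S\cup S'$.

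Let $\tilde G=\bar G_j\otimes1+1\otimes H_\omega$, let $\tau_t$ be its Heisenberg evolution, and let $\Phi=\varphi_j\otimes\Omega$. Fix $T=20/\gamma$. For $|t|\le T$,
$$\langle U\Phi|e^{it\tilde G}|U\Phi\rangle=\langle\Phi|u^*\Gamma(t)\tau_t(u)|\Phi\rangle+O(1/j),\qquad\Gamma(t)=F_Y\tau_t(F_Y).$$
The unitary $\Gamma(t)$ solves
$$\Gamma'(t)=i\,\Gamma(t)\,\tau_t(F_Y\tilde GF_Y-\tilde G),\qquad\Gamma(0)=1.$$
The operator $F_Y\tilde GF_Y-\tilde G$ involves only the two bonds at the ends of $Y_j$.

By (4.1), the operator $u^*\Gamma(t)\tau_t(u)$ is therefore approximated by an operator on the two copies of $N_j(R)$. The error tends to zero as $R\to\infty$, uniformly for large $j$ and $|t|\le T$. The same approximating operator works when $\bar G_j$ is replaced by $H_\omega$. Using (7.1) to compare with $\Omega\otimes\Omega$, we get
$$\operatorname{Re}\langle U\Phi|e^{it\tilde G}|U\Phi\rangle\ge0.92-o(1)\qquad(|t|\le T).$$

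Let $\Pi=1\otimes|\Omega\rangle\langle\Omega|$. On the range of $1-\Pi$ we have $\tilde G\ge\gamma$. There, the average of $e^{it\tilde G}$ over $[-T,T]$ has norm at most $1/(\gamma T)=0.05$. Hence $\|\Pi U\Phi\|\ge0.9$ for large $j$.

The unit vector $F(V\otimes V)\Phi$ therefore has overlap at least $0.9$ with a unit vector of the form $V\zeta\otimes V\Omega$. On the second copy of $Y_j$, these two vectors have marginals $\varphi_j|_{Y_j}$ and $\omega|_{Y_j}$. Thus $d_{Y_j}(\varphi_j)^2\le0.2$, a contradiction. ∎

*Proof of Theorem 3.1.* Clearly (b) implies (a).

**(c) implies (b).** Let $\sigma\in\mathcal S(I^{+r})$ with $r\ge r_0+2$. Proposition 4.3 represents $\sigma$ by a ground state of a completion on $I^{+(r-1)}$. Apply Lemmas 7.1 and 4.6 with $X=I$ and $\ell=r-1-r_0$. Since $D=1$, the resulting bound does not depend on $|I|$.

**(a) implies (c).** For $L\ge r$, we have $\Delta(B_L,L)\le W(r)<\delta_1$. By Lemma 4.4, there is a unique ground state $\omega$, and it is pure. In view of Theorem 3.3 and Proposition 5.3, it remains to show that $\omega$ is split.

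Let $I=[1,N]$. A ground state vector of $H_{I^{+r}}$ on $\mathcal H_{I^{+(r+1)}}$ belongs to $\mathcal S(I^{+r})$. Its marginal on $I$ has rank at most $q^{2r+2}$ and is within $\delta_1$ of $\omega|_I$. So $\omega|_I$ has an eigenvalue at least
$$\mu=\tfrac12q^{-2r-2},$$
for every $N$.

We finish with an argument of Matsui [25]. Let $\rho_N$ be the product state given by the leading term of the Schmidt decomposition of $\Omega$ across $I$ and its complement. Then $\|\rho_N-\omega\|\le2\sqrt{1-\mu}$. Each of the two factors of $\rho_N$ is bounded by $\mu^{-1}$ times the corresponding restriction of $\omega$.

A weak-$*$ limit point $\rho$ of the $\rho_N$ therefore satisfies
$$\|\rho-\omega\|<2,\qquad\rho\le\mu^{-2}\,\omega|_{(-\infty,0]}\otimes\omega|_{[1,\infty)} .$$
Hence $\omega$ is not disjoint from the product of its half-chain restrictions. Both are factor states, because $\omega$ is pure. So they are quasi-equivalent. ∎

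For a fixed chain with a unique gapped ground state, a buffer $r=O(\log(1/\varepsilon))$ thus gives accuracy $\varepsilon$ for a fixed local observable. The corresponding SDP has size polynomial in $1/\varepsilon$. In contrast, the spin-$\frac12$ Heisenberg antiferromagnet studied in [1] has no unique gapped ground state [28]. For that chain, $W(r)\ge\delta_1$ for every $r$.

### 7.2 Product ground states

Suppose that $H$ has a pure translation-invariant product ground state $\omega$. Let $\pi_x$ project onto the orthogonal complement of its vector at site $x$. The SDP bound on the density of excitations is
$$p(L)=\max_{\sigma\in\mathcal S(B_L)}\sigma(\pi_0).$$

**Corollary 7.2.** Either $\limsup_L(2L+1)^Dp(L)\ge\delta_D^2/16$, or $\omega$ is the unique ground state, it is gapped, and $p(L)$ decays exponentially.

*Proof.* If $\sigma\in\mathcal S(B_{2L})$, then $\sigma(\pi_x)\le p(L)$ for all $x\in B_L$. Since $\omega|_{B_L}$ is pure, the union bound gives
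$$\Delta(B_L,L)\le4\sqrt{(2L+1)^Dp(L)}.$$
If the first alternative fails, Theorem 3.3 applies by Proposition 5.2. The decay of $p$ follows from $p(2L+1)\le p(2L)\le\Delta(B_L,L)$. ∎

**Example 7.3.** Consider the XX chain at its saturation field,
$$h_x=\pi_x+\pi_{x+1}-\sigma_x^+\sigma_{x+1}^--\sigma_x^-\sigma_{x+1}^+\ge0,\qquad\pi_x=\sigma_x^+\sigma_x^- .$$
The product state annihilated by all $\pi_x$ is a ground state. It is gapless, since one magnon has energy $2-2\cos k$. If we add the fields $\pi_x$ at both ends of a finite chain, this product state is its only ground state, at every length. So one family of boundary conditions may show no sign of gaplessness.

The hierarchy does detect it. The uniform one-magnon state on $B_{L+1}$ is annihilated by every term of $H_{B_L}$. It is therefore feasible, and $p(L)\ge1/(2L+3)$.

## 8. Conclusion

For translation-invariant finite-range chains, uniform convergence of the state optimality hierarchy is equivalent to the existence of a unique gapped ground state, and it is then exponential. By Proposition 4.3, this characterizes such chains through their exact ground states alone. In higher dimensions, we obtained the implication from convergence to a gap for locally verifiable ground states.

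Three limitations should be noted. First, our hypotheses involve regions of all large sizes, and Lemma 6.2 uses compactness, so the theorems give neither a finite test nor a numerical lower bound for the gap. Second, outside the setting of Corollary 7.2, the observables that witness slow convergence may have growing support. Third, we do not know whether local verifiability can be removed from Theorem 3.3.

## References

[1] M. Araújo, I. Klep, A. J. P. Garner, T. Vértesi and M. Navascués, *First-order optimality conditions for non-commutative optimization problems*, arXiv:2311.18707.

[2] H. Fawzi, O. Fawzi and S. O. Scalet, *Certified algorithms for equilibrium states of local quantum Hamiltonians*, arXiv:2311.18706.

[3] R. L. Dobrushin and S. B. Shlosman, *Completely analytical Gibbs fields*, in Statistical Physics and Dynamical Systems (Birkhäuser, 1985).

[4] D. W. Stroock and B. Zegarliński, Commun. Math. Phys. **144**, 303 (1992); **149**, 175 (1992).

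[5] B. Nachtergaele, Commun. Math. Phys. **175**, 565 (1996).

[6] M. J. Kastoryano and A. Lucia, J. Stat. Mech. (2018) 033105.

[7] K. S. Rai, I. Kull, P. Emonts, J. Tura, N. Schuch and F. Baccari, arXiv:2411.03680.

[8] X. Xu, M. Schötz, J. Wang, V. Magron, I. Klep, O. Fawzi and M.-O. Renou, arXiv:2606.03836.

[9] C. Fernández-González, N. Schuch, M. M. Wolf, J. I. Cirac and D. Pérez-García, Commun. Math. Phys. **333**, 299 (2015).

[10] D. A. Yarotsky, J. Stat. Phys. **118**, 119 (2005).

[11] J. Henheik, S. Teufel and T. Wessel, Lett. Math. Phys. **112**, 9 (2022).

[12] S. Bachmann, W. De Roeck, B. Donvil and M. Fraas, Quantum **6**, 793 (2022).

[13] Á. Capel, T. Möbus and K. Schmidt-Brauns, arXiv:2612.06286.

[14] S.-K. Lin, R. Rivera Cardoso and R. Bondesan, arXiv:2609.40336.

[15] *Local determination of low-energy states and gap stability in quantum spin chains*, arXiv:2612.37712.

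[16] O. Bratteli and D. W. Robinson, *Operator Algebras and Quantum Statistical Mechanics*, Vols. 1 and 2 (Springer), Sections 2.6, 5.3.3 and 6.2.

[17] A. Uhlmann, Rep. Math. Phys. **9**, 273 (1976).

[18] B. Shi, K. Kato and I. H. Kim, Ann. Phys. **418**, 168164 (2020).

[19] O. Bratteli, A. Kishimoto and D. W. Robinson, Commun. Math. Phys. **64**, 41 (1978).

[20] Á. M. Alhambra, G. Styliaris, N. A. Rodríguez-Briones, J. Sikora and E. Martín-Martínez, Phys. Rev. Lett. **123**, 190601 (2019).

[21] M. B. Hastings and T. Koma, Commun. Math. Phys. **265**, 781 (2006).

[22] B. Nachtergaele, Y. Ogata and R. Sims, J. Stat. Phys. **124**, 1 (2006); for the boundary prefactor see also [24] and [27, Corollary 2.2].

[23] S. T. Flammia, J. Haah, M. J. Kastoryano and I. H. Kim, Quantum **1**, 4 (2017).

[24] B. Nachtergaele, R. Sims and A. Young, J. Math. Phys. **60**, 061101 (2019).

[25] T. Matsui, *Boundedness of entanglement entropy and split property of quantum spin chains*, Rev. Math. Phys. **25**, 1350017 (2013), arXiv:1109.5778, Section 2 and Corollary 1.6.

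[26] M. B. Hastings, J. Stat. Mech. (2007) P08024.

[27] A. Ukai, arXiv:2407.12324.

[28] I. Affleck and E. H. Lieb, Lett. Math. Phys. **12**, 57 (1986).
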